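# Two consecutive states suffice to prove the nonstationary echo state property of quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonstationary echo state property (ESP) asks that the influence of a reservoir's initial state become negligible compared with the fluctuations of its output. Kobayashi, Tran and Nakajima gave a sufficient condition for this property in quantum reservoir computing (QRC). We give a short, self-contained proof of their theorem. It rests on one identity, which recovers the fixed point of the current input from two consecutive states. The proof uses no series solution and no contracting norm, and it assumes neither a compact input space nor a continuous encoding. We read the $\delta$–$\epsilon$ injectivity hypothesis of the theorem uniformly, and we show that this reading is forced: the pointwise version is false for one qubit, and uniformity is necessary whenever the Pauli transfer matrix (PTM) is invertible and the other hypotheses hold.

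## I. Introduction

QRC [1] processes a time series by driving a fixed quantum system and training only a classical readout. For this to work, the system must forget its initial state, which is the content of the ESP [2]. A dissipative system can meet this requirement in a useless way, by relaxing to a state that ignores the input. The nonstationary ESP [3] addresses this by dividing the distance between two trajectories by their standard deviation over a sliding window.

Several works relate input dependence to fixed points. Martínez-Peña and Ortega showed that a contractive quantum reservoir has a constant filter exactly when its fixed point does not depend on the input [4]. They later studied the injectivity of filters [5]. Song *et al.* gave conditions under which distinct inputs produce distinct stationary states in dissipative spin systems [6]. The result that concerns us is the main theorem of Kobayashi, Tran and Nakajima [7, Thm. III.4]. It derives the nonstationary ESP from the decay of all products of transfer matrices and the injectivity of the fixed-point map. We know of no proof other than theirs.

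That proof expands the state as a sum of matrix products, discards the contribution of the initial state in the long-time limit, and asks when the remaining sum can stay unchanged for one step. It concludes that the windowed variance is positive. This leaves a gap, because a positive denominator may decay as fast as the numerator.

We work directly with the trajectory. If $\mathbf p(\mathbf u)=\mathcal G(\mathbf u)^{-1}\mathbf b$ is the fixed point for the input $\mathbf u$, the update rule rearranges to

$$
\mathbf p(\mathbf u_t)=\mathbf r_t+\mathcal G(\mathbf u_t)^{-1}(\mathbf r_{t+1}-\mathbf r_t). \tag{1}
$$

Once $\mathcal G^{-1}$ is known to be bounded, states that stay close together force the fixed points, and hence the inputs, to stay close together. A varying input therefore keeps the denominator away from zero.

Eq. (1) is the usual relation between the error and the residual of a linear system, and its special case $\mathbf r_{t+1}=\mathbf r_t$ is the fixed-point equation used in [7]. The bound on $\mathcal G^{-1}$ could be deduced from the stability theory of bounded sets of matrices [8–10]. We prove it in a few lines instead, by the familiar device of choosing approximations with summable errors.

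This paper provides:

- A proof of [7, Thm. III.4] from Eq. (1), including the missing lower bound on the variance.
- A converse and single-qubit examples, which show that our readings of the hypothesis and of the window size cannot be dispensed with. The main proof does not use them.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The input space $\mathcal X\subseteq\mathbb R^d$ is an arbitrary nonempty set.

### A. Echo state property

For a sequence $\{\mathbf x_\tau\}$ in $\mathbb R^m$, let $\mathrm{Var}_w^t[\mathbf x]\in\mathbb R^m$ be the vector of coordinatewise variances of the $w$ equally weighted points $\mathbf x_{t-w+1},\dots,\mathbf x_t$. We call the sequence *$w$-varying* if

$$
\liminf_{t\to\infty}\|\mathrm{Var}_w^t[\mathbf x]\|>0 ,
$$

and *varying* if this holds for some $w$. For two trajectories $\{\mathbf r_t\}$ and $\{\mathbf r'_t\}$ driven by the same inputs, put

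$$
\mathcal I_w(t)=\frac{\|\mathbf r_t-\mathbf r'_t\|}{\sqrt{\min\left(\|\mathrm{Var}_w^t[\mathbf r]\|,\ \|\mathrm{Var}_w^t[\mathbf r']\|\right)}}, \tag{2}
$$

with the value $+\infty$ when the denominator vanishes.

**Definition II.1.** Nonstationary ESP [3, 7]

A reservoir has the *nonstationary ESP* if, for every varying input sequence and every pair of initial states, there is a $w$ such that the input is $w$-varying and $\mathcal I_w(t)\to0$.

In [3, 7] the requirement is printed as the existence of a $w$ for which "the input is $w$-varying" implies "$\mathcal I_w(t)\to0$". That implication holds vacuously for $w=1$. Def. II.1 excludes vacuous choices, and it implies the printed version.

### B. Pauli transfer matrix

An $N$-qubit density matrix $\rho$ is described by its coherence vector $\mathbf r=(\operatorname{tr}P_i\rho)_i$, where $P_i$ runs over the nonidentity Pauli strings. These vectors form a compact set $\mathcal Q\subset\mathbb R^{4^N-1}$ with nonempty interior. A quantum channel acts as $\mathbf r\mapsto W\mathbf r+\mathbf b$. Its PTM is

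$$
\hat O=\begin{pmatrix}1&\mathbf 0^T\\ \mathbf b&W\end{pmatrix},
$$

and $\mathbf b$ is called the *coherence influx* [7].

**Definition II.2.** QRC with unitary input encoding

Each input $\mathbf u\in\mathcal X$ selects a unitary, which acts on coherence vectors by an orthogonal matrix $R(\mathbf u)$. The unitary is followed by the fixed channel $\hat O$, so that

$$
\mathbf r_{t+1}=WR(\mathbf u_t)\,\mathbf r_t+\mathbf b,\qquad \mathbf r_0\in\mathcal Q. \tag{3}
$$

We write

$$
\mathcal G(\mathbf u)=I-WR(\mathbf u),\qquad \Pi_0=I,\qquad \Pi_{t+1}=WR(\mathbf u_t)\,\Pi_t .
$$

Note that $\|\mathcal G(\mathbf u)\|\le1+\|W\|$ for all $\mathbf u$.

## III. Main results

### A. Sufficiency of injective fixed points

**Definition III.1.** Injective map

A map $\mathbf p$ on $\mathcal X$ is *uniformly injective* if for each $\delta>0$ there is an $\epsilon>0$ such that, for all $\mathbf u,\mathbf v\in\mathcal X$,

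$$
\|\mathbf u-\mathbf v\|>\delta\ \Longrightarrow\ \|\mathbf p(\mathbf u)-\mathbf p(\mathbf v)\|>\epsilon .
$$

This is the $\delta$–$\epsilon$ condition of [7, Def. III.3], with $\epsilon$ depending only on $\delta$. Taken literally, the wording there lets $\epsilon$ depend on the pair $\mathbf u,\mathbf v$ too, in which case it says only that $\mathbf p$ is *one-to-one*. Sec. III B shows that the theorem is false in general under that reading.

**Theorem III.2.** Sufficient condition for the nonstationary ESP [7, Thm. III.4]

Suppose that the QRC in Eq. (3) satisfies the following:

1. $\mathcal G(\mathbf u)$ is invertible for every $\mathbf u\in\mathcal X$.
2. The map $\mathbf p(\mathbf u)=\mathcal G(\mathbf u)^{-1}\mathbf b$ is uniformly injective.
3. $\|\Pi_t\|\to0$ for every input sequence.

Then it has the nonstationary ESP. More precisely, if the input is $w$-varying and $w'>w$, then the input and all trajectories are $w'$-varying, and $\mathcal I_{w'}(t)=O(\|\Pi_t\|)$.

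The proof is in Appendix B 1. Its only preparation is the elementary comparison of variance with diameter in Lem. A.1.

**Remark III.3.** Scope of the proof

1. If $\mathcal X$ is compact and $R$ is continuous, it suffices in condition 2 that $\mathbf p$ be one-to-one. Indeed, $\|\mathbf p(\mathbf u)-\mathbf p(\mathbf v)\|$ is then continuous and positive on the compact set of pairs with $\|\mathbf u-\mathbf v\|\ge\delta$. In this case $\mathcal G^{-1}$ is bounded by continuity, so the first of the two steps of the proof can be omitted.
2. The proof applies unchanged to any recursion $\mathbf r_{t+1}=A(\mathbf u_t)\mathbf r_t+\mathbf b(\mathbf u_t)$ with $A$ bounded, taking $\mathcal G=I-A$. It therefore also covers nonunitary encodings, such as qubit resets.
3. If $\mathcal X$ has at least two points, condition 2 requires $\mathbf b\ne\mathbf 0$. As observed in [7, Prop. III.2], so does the conclusion: when $\mathbf b=\mathbf 0$, the trajectory from $\mathbf r_0=\mathbf 0$ is constant and the denominator of Eq. (2) vanishes.

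### B. Necessity of uniform injectivity

For invertible $W$, no weaker hypothesis can replace condition 2.

**Proposition III.4.** Converse for invertible PTMs

Suppose that $W$ is invertible and that conditions 1 and 3 hold. If the QRC has the nonstationary ESP, then $\mathbf p$ is uniformly injective.

**Remark III.5.** Single-qubit examples

For each item below, there is a single-qubit QRC that satisfies conditions 1 and 3 and has the stated properties.

1. $\mathcal X=\mathbb R$, $R$ is smooth and $\mathbf p$ is one-to-one, but the nonstationary ESP fails.
2. $\mathcal X=[0,1]$ and $\mathbf p$ is one-to-one, but the nonstationary ESP fails.
3. Condition 2 holds, but $\mathcal I_2(t)\not\to0$ for some $2$-varying input.

Thus neither continuity nor compactness alone rescues the pointwise reading. By item 3, the inequality $w'>w$ in Thm. III.2 cannot be relaxed to $w'\ge w$.

## IV. Conclusions

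The sufficient condition of [7] follows from the fact that two consecutive states recover the fixed point of the input applied between them. Decay of the matrix products makes this recovery stable, and uniform injectivity then turns variation of the input into variation of the state. For invertible PTMs with decaying products, uniform injectivity is equivalent to the nonstationary ESP. We make no claim of necessity for singular PTMs.

## Appendix A: Preparation for the proofs

Let $D_w^t[\mathbf x]=\max_{t-w<i,j\le t}\|\mathbf x_i-\mathbf x_j\|$ be the diameter of a window. It is nondecreasing in $w$.

**Lemma A.1.** Variance and diameter

For any sequence in $\mathbb R^m$,

$$
\frac{D_w^t[\mathbf x]^2}{4w\sqrt m}\ \le\ \|\mathrm{Var}_w^t[\mathbf x]\|\ \le\ D_w^t[\mathbf x]^2 .
$$

Hence the sequence is $w$-varying if and only if $\liminf_t D_w^t[\mathbf x]>0$, and it is then $w'$-varying for all $w'>w$.

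*Proof.* Write $D=D_w^t[\mathbf x]$. Every point of the window lies within $D$ of the mean, and some point lies at distance at least $D/2$ from it. So the mean squared distance from the mean lies between $D^2/(4w)$ and $D^2$. This quantity is the sum of the $m$ nonnegative entries of $\mathrm{Var}_w^t[\mathbf x]$, which gives both bounds. ∎

## Appendix B: Proofs of the main results

### 1. Proof of Thm. III.2

*Step 1: $K=\sup_{\mathbf u}\|\mathcal G(\mathbf u)^{-1}\|$ is finite.* Otherwise there are inputs $\mathbf v_n$ and unit row vectors $\ell_n$ with $\ell_n\mathcal G(\mathbf v_n)\to0$. Pass to a subsequence with $\ell_n\to\ell$. Since $\mathcal G$ is bounded, $\ell\,\mathcal G(\mathbf v_n)\to0$. As $\Pi_t$ depends only on $\mathbf u_0,\dots,\mathbf u_{t-1}$, we can choose $\mathbf u_0,\mathbf u_1,\dots$ successively among the $\mathbf v_n$ so that

$$
\|\ell\,\Pi_t-\ell\,\Pi_{t+1}\|=\|\ell\,\mathcal G(\mathbf u_t)\,\Pi_t\|\le2^{-t-2}.
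$$

Since $\|\ell\,\Pi_0\|=1$, this gives $\|\ell\,\Pi_t\|\ge1/2$ for all $t$, contradicting condition 3.

*Step 2: the states vary when the inputs do.* Take any $w$-varying input and any trajectory. Eq. (3) says that $\mathbf r_{t+1}-\mathbf r_t=\mathbf b-\mathcal G(\mathbf u_t)\mathbf r_t$. Multiplying by $\mathcal G(\mathbf u_t)^{-1}$ gives Eq. (1), so $\|\mathbf p(\mathbf u_t)-\mathbf r_t\|\le K\|\mathbf r_{t+1}-\mathbf r_t\|$. By the triangle inequality,

$$
D_w^t[\mathbf p(\mathbf u)]\le(1+2K)\,D_{w+1}^{t+1}[\mathbf r].
$$

By Lem. A.1 and condition 2, the left side exceeds a fixed $\epsilon>0$ for all large $t$. Hence every trajectory, like the input, is $w'$-varying for all $w'>w$. The denominator of $\mathcal I_{w'}(t)$ is therefore eventually bounded away from zero, while its numerator is $\|\Pi_t(\mathbf r_0-\mathbf r'_0)\|=O(\|\Pi_t\|)$, which tends to zero. ∎

### 2. Proof of Prop. III.4

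Suppose that $\mathbf p$ is not uniformly injective. Then there are $\delta>0$ and inputs $\mathbf v_n,\mathbf v'_n$ with $\|\mathbf v_n-\mathbf v'_n\|>\delta$ and $\mathbf p(\mathbf v_n)-\mathbf p(\mathbf v'_n)\to0$. By condition 3, $\mathbf p(\mathbf u)$ is the limit of any trajectory under the constant input $\mathbf u$, so it lies in the compact set $\mathcal Q$. After passing to a subsequence, $\mathbf p(\mathbf v_n)$ and $\mathbf p(\mathbf v'_n)$ converge to a common point $\mathbf x\in\mathcal Q$.

Put $\kappa=\max(1,\|W^{-1}\|)$ and

$$
\mathbf e(\mathbf u)=\mathbf b-\mathcal G(\mathbf u)\mathbf x=\mathcal G(\mathbf u)(\mathbf p(\mathbf u)-\mathbf x).
$$

Both $\mathbf e(\mathbf v_n)$ and $\mathbf e(\mathbf v'_n)$ tend to zero. After passing to a further subsequence, the input sequence $\mathbf u_{2n}=\mathbf v_n$, $\mathbf u_{2n+1}=\mathbf v'_n$ satisfies $\|\mathbf e(\mathbf u_t)\|\le(2\kappa)^{-t-1}$ for all $t\ge0$. It is $3$-varying, because any three consecutive terms include a pair $\mathbf v_n,\mathbf v'_n$.

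Start from $\mathbf r_0=\mathbf x$. Then $\mathbf r_{t+1}-\mathbf x=WR(\mathbf u_t)(\mathbf r_t-\mathbf x)+\mathbf e(\mathbf u_t)$. Since $\|\Pi_k^{-1}\|\le\kappa^k$,

$$
\|\mathbf r_t-\mathbf x\|=\Big\|\Pi_t\sum_{k=0}^{t-1}\Pi_{k+1}^{-1}\,\mathbf e(\mathbf u_k)\Big\|\le\|\Pi_t\| .
$$

We also have $\|\Pi_{t-j}\|\le\kappa^j\|\Pi_t\|$. By Lem. A.1, for every $w$ and every second trajectory, the denominator of $\mathcal I_w(t)$ is at most

$$
D_w^t[\mathbf r]\le2\kappa^w\|\Pi_t\| .
$$

Since $\mathcal Q$ has nonempty interior, there are states $\mathbf y_i\in\mathcal Q$ such that the vectors $\mathbf y_i-\mathbf x$ form a basis. By equivalence of norms on matrices, there is a $c>0$ with

$$
\max_i\|\Pi_t(\mathbf y_i-\mathbf x)\|\ge c\,\|\Pi_t\|>0\qquad\text{for all }t .
$$

Some index $i$ attains the maximum for infinitely many $t$. With $\mathbf r'_0=\mathbf y_i$, we obtain $\limsup_t\mathcal I_w(t)\ge c/(2\kappa^w)>0$ for every $w$. Thus the nonstationary ESP fails. ∎

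### 3. Proof of Rem. III.5

Take the probabilistic reset $\rho\mapsto\frac12(\rho+|0\rangle\langle0|)$, a channel of the kind used in [11]. It has $W=I/2$ and $\mathbf b=(0,0,\tfrac12)^T$. Let $R(\mathbf u)$ be the rotation about the $Y$ axis through an angle $\theta(\mathbf u)$. Writing $\mathbf r=(x,y,z)^T$ and $\zeta=z+ix$, Eq. (3) becomes

$$
\zeta_{t+1}=\tfrac12\big(e^{i\theta(\mathbf u_t)}\zeta_t+1\big),\qquad y_{t+1}=\tfrac12y_t .
$$

Conditions 1 and 3 hold because $\|WR(\mathbf u)\|=1/2$. The fixed point $\mathbf p(\mathbf u)$ has $y=0$ and $\zeta=1/(2-e^{i\theta(\mathbf u)})$. So $\mathbf p$ is one-to-one whenever $e^{i\theta}$ is, as it is in all three cases below.

1. Let $\theta(u)=2\arctan u$ on $\mathbb R$. Then $\mathbf p(n)-\mathbf p(-n)\to0$. Hence $\mathbf p$ is not uniformly injective, and the nonstationary ESP fails by Prop. III.4.

2. On $[0,1]$, let $\theta(0)=1$, $\theta(1)=0$, and $\theta(u)=u$ otherwise. Then $\mathbf p(1/n)\to\mathbf p(1)$, and Prop. III.4 applies in the same way.

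3. Let $\omega=-(4+3i)/5$, let $\mathcal X=\{i,\omega,-i,\bar\omega\}\subset\mathbb C\cong\mathbb R^2$, and let $e^{i\theta(u)}=u$. Condition 2 holds because $\mathcal X$ is finite. The periodic input $i,\omega,-i,\bar\omega,\dots$ is $2$-varying. From $y_0=0$ and $\zeta_0=q=(2+i)/5$, it produces the periodic trajectory $q,q,\bar q,\bar q,\dots$. The denominator of $\mathcal I_2(t)$ thus vanishes at every odd $t$, while the numerator $2^{-t}\|\mathbf r_0-\mathbf r'_0\|$ is positive for $\mathbf r'_0\ne\mathbf r_0$. ∎
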